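# Secure Distributed Storage With a Fixed Number of Failures: Privacy Leakage Decays Doubly Exponentially in the Share Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform $\ell$-bit file is stored on $T$ servers. It must (i) be recoverable without error from any $T-k$ servers, and (ii) leak at most a fraction $\alpha\le 1/2$ of its entropy to any $T-k-1$ servers. For every fixed $k\ge1$, we prove that the optimal size of the largest share is
$$\Theta\big(\ell+\log\min\{T,\log(1/\alpha)\}\big)\ \text{bits}.$$
The leakage can thus be made doubly exponentially small in the share size, whatever the number of servers. Linear schemes, by contrast, need $\Omega(\min\{\log T,\log(1/\alpha)\})$ bits. As a consequence, $(T-1)$-out-of-$T$ sharing of one bit with the negligible leakage $T^{-\log T}$ takes $\Theta(\log\log T)$ bits per share, exponentially fewer than the $\log T$ bits required for perfect privacy. Our schemes come from a probabilistic argument and are not claimed to be computationally efficient.

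## I. Introduction

How much storage can be saved by tolerating some loss of privacy? Chou and Kliewer [1] answered this question for long files. If any $\tau$ of $T$ servers must recover the file and any $\tau-1$ may learn a fraction $\alpha\le1/2$ of it, then each server stores a fraction $1-\alpha$ of the file. A small leakage therefore buys only a small saving.

Short files, such as keys, face a second cost. With perfect privacy and $1<\tau<T$, even a one-bit file requires shares of about $\log T$ bits [6], [7]. A rate analysis does not see this cost, and does not tell whether leakage reduces it.

In this paper, we determine the optimal share size up to a constant factor, for all file lengths, all $T$, and all $\alpha\le1/2$, when the number $k=T-\tau$ of tolerated failures is fixed. We find that the cost $\log T$ is replaced by $\log\log(1/\alpha)$ whenever the latter is smaller. Recovery remains exact, and privacy holds against $\tau-1$ servers.

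### A. Previous work

Threshold secret sharing originates in [2], [3]. Ramp schemes [4], [5] shorten the shares by separating the privacy and reconstruction thresholds, and [1] optimizes them under a leakage constraint.

For one-bit secrets and perfect privacy, Kilian and Nisan proved the lower bound $\log(T-\tau+2)$; see [6]. Bogdanov, Guo, and Komargodski [7] proved the lower bound $\log(\tau+1)$. Together, these bounds show that Shamir's scheme is optimal up to an additive constant. Bogdanov [8] showed that the dual thresholds $2$ and $T-1$ have the same optimal share size.

Constant-size shares are possible when the gap between the two thresholds is linear in $T$, with perfect privacy [9] or with statistical errors [10]. Beimel and Franklin [11] study a weaker requirement, under which no secret can be ruled out but the leakage is not controlled. For the related problem of conditional disclosure of secrets, perfect and imperfect protocols are separated at constant error in [12]. Advantages of nonlinear schemes for non-threshold access structures are studied in [13], [14].

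### B. Comparison to previous work

The achievability proof of [1] is free to choose the file length. Here the length is prescribed, and it may be a single bit. Unlike [9], [10], we keep the gap between the thresholds equal to one.

A natural way to exploit leakage is to draw evaluation points at random from a small field and accept a leak when two of them collide. This costs on the order of $\log(1/\alpha)$ bits, so it gains nothing once $\alpha$ is negligible in $T$. We show that the same barrier applies to all schemes whose share vectors are uniform on their supports.

Our schemes pass this barrier by using highly nonuniform share vectors. We start from a scheme with polynomially small leakage and add rare encoder states that cancel its bias. These states create a much smaller bias, which is canceled by still rarer states, and so on. The same share alphabet serves at every stage, and an alphabet of size polynomial in $p$ supports about $p$ stages. We are not aware of an earlier exponential separation between perfect privacy and negligible leakage for threshold secret sharing.

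The construction uses several known tools:

- Weil's bound [15];
- the commutator argument for up and down operators [16];
- Maurey's sampling method [17];
- diagonal interleaving of erasure codes, as in streaming codes [18];
- dispersal of a public word among the servers, as in [19].

Our converses are quantitative versions of the arguments of [7] and of Kilian and Nisan.

### C. Paper organization

Section II gives the model and the known results that we use. Section III states our results. Sections IV and V contain the achievability and converse proofs of the main theorem, and Section VI concludes. Two proofs are deferred to the appendices.

## II. Problem statement and review of known results

Notation: Logarithms are in base two, and $[n]\triangleq\{1,\dots,n\}$. The indicator vector of a set $J$ is $1_J$, and $1_j\triangleq1_{\{j\}}$. The variational distance between two distributions is half their $\ell_1$ distance.

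### A. Problem statement

We use the model of [1] with privacy threshold $\tau-1$. Let $\ell\ge1$, $\tau\ge2$, $k\ge1$, and $T\triangleq\tau+k$.

**Definition 1.** A coding scheme with share size $\lambda$ consists of

- a file $F$, uniform over $\{0,1\}^\ell$;
- a finite sequence $R$ of uniform bits, independent of $F$;
- shares $M_t\in\{0,1\}^\lambda$, $t\in[T]$, each a function of $(F,R)$.

Server $t$ stores $M_t$. For $\mathcal S\subseteq[T]$, write $M_{\mathcal S}\triangleq(M_t)_{t\in\mathcal S}$.

**Definition 2.** A coding scheme is $\alpha$-private if
$$H(F|M_{\mathcal S})=0\quad\text{whenever }|\mathcal S|\ge\tau,\qquad\text{(Recoverability)}\tag{1}$$
$$I(F;M_{\mathcal S})\le\alpha\ell\quad\text{whenever }|\mathcal S|\le\tau-1.\qquad\text{(Privacy)}\tag{2}$$
The least share size of an $\alpha$-private scheme is denoted by $\lambda^\star$. We write $\kappa\triangleq\log(1/\alpha)$, with $\kappa=\infty$ when $\alpha=0$.

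**Definition 3.** A scheme is *flat* if $M_{\mathcal S}$ is uniform on its support for every $\mathcal S\subseteq[T]$.

Every scheme whose shares are linear functions of $(F,R)$ is flat.

### B. Previous results

The converse argument of [1] holds at every file length. For $|\mathcal S|=\tau-1$ and $t\notin\mathcal S$, it gives
$$\lambda\ge H(M_t)\ge H(F|M_{\mathcal S})\ge(1-\alpha)\ell.\tag{3}$$
Shamir's scheme [2] gives, for every $\alpha\ge0$,
$$\lambda^\star\le\max\{\ell,\lceil\log(T+1)\rceil\}.\tag{4}$$
When $\alpha=0$, we have $\lambda^\star\ge\log(\tau+1)$ by [7].

We also use two facts about a finite field $\mathbb F_q$ of characteristic $p$.

- *Newton's identities.* A multiset of $m<p$ elements of $\mathbb F_q$ is determined by $m$ and its first $m$ power sums.
- *Weil's bound* [15, Th. 5.38]. If $\psi$ is a nontrivial additive character and $P$ is a polynomial of degree $m\ge1$ with $p\nmid m$, then $|\sum_{a\in\mathbb F_q}\psi(P(a))|\le(m-1)\sqrt q$.

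## III. Main results

**Theorem 1.** There is an absolute constant $C$ such that, for all $\ell\ge1$, $\tau\ge2$, $k\ge1$, and $\alpha\in[0,1/2]$,
$$\tfrac15\big(\ell+\log\min\{\tau,\kappa\}\big)\le\lambda^\star\le Ck^3\big(\ell+\log k+\log\min\{\tau,\kappa\}\big).$$
In particular, for fixed $k$,
$$\lambda^\star=\Theta\big(\ell+\log\min\{T,\log(1/\alpha)\}\big).$$

*Proof.* See Section IV for the upper bound and Section V for the lower bound. ∎

**Corollary 1.** Fix $k$ and let $\ell=1$. There is $c>0$ such that, for all large $\lambda$ and every $\tau\ge2$, shares of $\lambda$ bits achieve $\alpha=2^{-2^{c\lambda}}$. If $\tau\ge2^{\lambda+1}$, then every scheme with share size $\lambda$ has $\alpha\ge2^{-\lambda2^{\lambda+1}-2}$, by (15) below.

**Corollary 2.** Fix $k$ and let $\alpha\le1/2$. The long-file value $(1-\alpha)\ell$ of [1] is achievable up to a constant factor if and only if $\ell=\Omega(\log\min\{T,\log(1/\alpha)\})$.

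The next theorem shows that flat schemes cannot achieve this trade-off, and that some dependence on $k$ is unavoidable.

**Theorem 2.** Under the assumptions of Theorem 1, consider an $\alpha$-private scheme with share size $\lambda$.

1. If the scheme is flat, then $\lambda\ge\frac15\min\{\log\tau,\kappa\}$.
2. In all cases, $\lambda\ge\log(k+2)-6$.

*Proof.* See Appendix B. ∎

**Example.** Let $\ell=1$. Theorems 1 and 2, together with (4), give the following optimal share sizes as $T\to\infty$.

| Threshold $\tau$ | Leakage $\alpha$ | Schemes | Share size |
|---|---|---|---|
| $T-1$ | $0$ | all | $\Theta(\log T)$, as in [7] |
| $T-1$ | $T^{-\log T}$ | all | $\Theta(\log\log T)$ |
| $T-1$ | $T^{-\log T}$ | linear | $\Theta(\log T)$ |
| $2$ | $T^{-\log T}$ | all | $\Theta(\log T)$ |

The second row is exponentially smaller than each of the others. In particular, the equality between dual thresholds, proved in [8] for perfect privacy, does not survive negligible leakage.

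## IV. Achievability proof of Theorem 1

If $\tau\le\kappa$, the upper bound follows from (4). We may therefore assume that $\alpha>0$. Let $d\triangleq k+1$, and let $p$ be the least prime such that
$$p\ge\max\{2^\ell,\ \kappa+2,\ 2d,\ 128\}.$$
Then $\log p=O(\ell+\log k+\log\kappa)$. We prove that $\lambda^\star\le400d^3\log p$ for every $T$.

### A. Preliminary definitions

#### 1) Registers and steps

Define
$$r\triangleq p^{10d},\qquad q\triangleq r^8,\qquad n\triangleq2d^2,\qquad N\triangleq q^{n+k}.$$
Let $\mathcal U\triangleq\mathbb F_q^{n+k}$, $\mathcal V\triangleq\mathbb F_q^{n\times d}$, and $\mathcal V_0\triangleq\{c\in\mathcal V:c_{i,1}=0\text{ for all }i\}$. We work in the abelian group
$$\Gamma\triangleq(\mathbb Z_{2p}\times\mathcal U\times\mathcal V)^r\times\mathbb F_p.$$
A point of $\Gamma$ consists of $r$ *registers* and a last coordinate $s$. Register $j$ holds a *clock* $b_j$, a *label* $u_j$, and a *position* $x_j$. For $\theta\in\mathbb F_p$, let $\iota(\theta)$ be the point with zero registers and last coordinate $\theta$.

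For $a\in\mathbb F_q^n$, define
$$v(a)\triangleq(a_i^e)_{i\in[n],e\in[d]}\in\mathcal V,\qquad\varphi(a)\triangleq\sum_{i=1}^n\mathrm{Tr}_{\mathbb F_q/\mathbb F_p}(a_i^{d+1}).$$
The *step* with parameters $(j,u,a)\in[r]\times\mathcal U\times\mathbb F_q^n$ is the point with $(1,u,v(a))$ in register $j$, zero in the other registers, and last coordinate $\varphi(a)$. A *random step* has uniform parameters.

#### 2) Patterns and cells

A *pattern* is a clock vector $b\in\{-1,0,1,\dots\}^r$. Its *height* is $|b|\triangleq\sum_j|b_j|$. Only heights up to $p+d\le2p-2$ will occur, so reduction modulo $2p$ loses no information.

Register $j$ is *charged* if $b_j=-1$, *idle* if $b_j=0$, and *spent* if $b_j\ge1$. Let $\Gamma_b$ be the set of points with pattern $b$ such that $x_j\in\mathcal V_0$ for every charged $j$.

Consider a point of $\Gamma_b$. If $j$ is idle, there is a unique decomposition $x_j=c_j+v(a_j)$ with $c_j\in\mathcal V_0$. For the other registers, set $c_j\triangleq x_j$. The *cell* of the point is
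$$\Big(b,\ (c_j)_{j\in[r]},\ (u_j)_{j\text{ charged}},\ s^\circ\Big),\qquad s^\circ\triangleq s-\sum_{j\text{ idle}}\varphi(a_j).$$
Under the uniform law on $\Gamma_b$, the variables $c_j$, $u_j$, $s^\circ$, and $a_j$ (for idle $j$) are independent and uniform on their ranges.

We describe a real signed measure $f$ on $\bigcup_b\Gamma_b$ by its densities $f_b$ with respect to the uniform laws on the sets $\Gamma_b$. We call $f$ *admissible* if these densities depend only on the cell. Define
$$\|f\|^2\triangleq\sum_b\mathbb E_{\Gamma_b}[f_b^2],\qquad\|f\|_1\triangleq\sum_b\mathbb E_{\Gamma_b}|f_b|.$$
The second quantity is the $\ell_1$ norm of the measure. There are at most $(2r)^h$ patterns of height $h$, so
$$\|f\|_1\le(2r)^{h/2}\|f\|\quad\text{if $f$ is supported at height $h$.}\tag{5}$$

#### 3) Operators

Let $\sigma_j$ be convolution with a step in register $j$ with uniform $(u,a)$, and let $\sigma\triangleq\sum_j\sigma_j$. Adding a random step thus applies $\sigma/r$. Let $\Pi$ be the orthogonal projection that subtracts the average over $s$. These operators are convolutions on $\Gamma$, so they commute.

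Let $D_j$ equal $\sigma_j$ on the patterns in which $j$ is charged, and zero on the others. Set $D\triangleq\sum_jD_j$ and $D_J\triangleq\prod_{j\in J}D_j$. Then $D$ lowers the height by one, and $\sigma-D$ raises it by one.

**Lemma 1.** The operators $\sigma_j$ and $\Pi$ preserve admissibility. Let $f$ be admissible and supported on one pattern $b$.

1. If $j$ is charged, then $\sigma_jf$, as a function of the cells of $b+1_j$, is the average of $f$ over $u_j$.
2. Otherwise, $\|\sigma_j\Pi f\|\le\eta\|\Pi f\|$, where $\eta\triangleq(d/\sqrt q)^n$.

*Proof.* On admissible functions, $\Pi$ subtracts the average over $s^\circ$, so it preserves admissibility.

Take a uniform point in a cell, and add a step with parameters $(j,u,a)$, where $(u,a)$ is uniform. If $j$ is charged, it becomes idle, with $a_j=a$ and a uniform label, while $c_j$ and $s^\circ$ do not change. The result is uniform on the cell obtained by forgetting $u_j$. This proves the first item.

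If $j$ is not charged, it is spent after the step. The labels of the uncharged registers, and the vectors $a_{j'}$ of the remaining idle registers, are still jointly uniform and independent of the new cell. Hence admissibility is preserved.

In this case, $\sigma_j$ acts on densities as a convolution in $(u_j,x_j,s)\in\mathcal U\times\mathcal V\times\mathbb F_p$. The function $\Pi f$ involves only characters that are nontrivial in $s$. The multiplier of such a character is either zero or a product of $n$ averages of the form
$$\frac1q\sum_{a\in\mathbb F_q}\psi\Big(\omega a^{d+1}+\sum_{e=1}^d\omega_ea^e\Big),\qquad\omega\ne0.$$
Since $d+1<p$, Weil's bound shows that each average has modulus at most $d/\sqrt q$. Parseval's identity gives the second item. ∎

#### 4) Signatures and codes

Given a cell and $l\in[n+k]$, form the word $w_l\in\mathbb F_q^{r(d+1)}$ with entries
$$c_{j,\,l-e+1,\,e}\quad(j\in[r],\ e\in[d])\qquad\text{and}\qquad u_{j,l}\quad(j\in[r]).$$
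An entry is set to zero if its index $l-e+1$ is outside $[n]$, or if it refers to the label of an uncharged register. Thus $c_{j,i,e}$ appears in $w_{i+e-1}$.

Let $A$ be a $k\times r(d+1)$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes, so that any $k$ of its columns are independent. The *signature* of the cell is
$$\big(Aw_1,\dots,Aw_{n+k},\ s^\circ\big).$$
It lies in a set of size $N^kp$. An admissible function is *pure* if, on each pattern, it is supported on cells with a single signature. This signature may depend on the pattern.

Two patterns $b,b'$ are *close* if $b+m=b'+m'$ for some nonnegative integer vectors $m,m'$, each with sum $k$. Every pattern is close to itself. A *code* is a set of patterns of height at most $p$ in which no two distinct patterns are close.

### B. Achievability proof

The scheme rests on the following proposition.

**Proposition 1.** There is a random point $Y$ of $\Gamma$ with the following properties, where $X_1,\dots,X_d$ are independent random steps, independent of $Y$.

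1. Every $\theta\in\mathbb F_p$ can be recovered without error from $Y+\iota(\theta)+X_1+\dots+X_k$.
2. The laws of $Y+\iota(\theta)+X_1+\dots+X_d$ for any two values of $\theta$ are at variational distance at most $2^{-p}$.

We first derive the scheme from the proposition, and then prove the proposition.

#### 1) Coding scheme

If $T<r^2$, then (4) already gives $\lambda^\star\le20d\log p+1$. Assume that $T\ge r^2$, and view $F$ as an element of $\mathbb F_p$.

The encoder draws $Y$ and independent random steps $X_1,\dots,X_T$, and computes
$$Z\triangleq Y+\iota(F)+\sum_{t=1}^TX_t.$$
Server $t$ stores the parameters of $X_t$. In addition, each bit of $Z$ is stored on $d$ different servers, at fixed locations. Since
$$d\lceil\log|\Gamma|\rceil\le400d^5r\log p\le r^2\le T,$$
this requires at most one extra bit per server. The share size is at most
$$\log r+(2n+k)\log q+2\le400d^3\log p.$$

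Any $T-k$ servers hold all of $Z$. They subtract their own steps and recover $F$ by the first item of Proposition 1.

Now let $|\mathcal S|=T-d=\tau-1$ and $V\triangleq Z-\sum_{t\in\mathcal S}X_t$. Let $\rho(\theta,y)\triangleq P_{V|F}(y|\theta)/P_V(y)$, which is at most $2^\ell$. With expectations taken under $P_F\times P_V$, we have
$$I(F;M_{\mathcal S})\overset{(a)}\le I(F;V)=\mathbb E[\rho\log\rho]\overset{(b)}\le(\ell+\log\mathrm e)\,\mathbb E[\max\{\rho-1,0\}]\overset{(c)}\le(\ell+\log\mathrm e)2^{-p}<\alpha\ell,$$
where

- (a) holds because $M_{\mathcal S}$ is a function of $V$ and $(X_t)_{t\in\mathcal S}$, and the latter is independent of $(F,V)$;
- (b) holds because $x\log x\le(\ell+\log\mathrm e)\max\{x-1,0\}$ on $[0,2^\ell]$;
- (c) holds by the second item of Proposition 1.

The last inequality uses $2^{-p}\le\alpha/4$.

Finally, replace the law of $(Y,X_1,\dots,X_T)$ by a sufficiently close law with dyadic probabilities and no larger support. Such a law can be generated from finitely many uniform bits. Recoverability is preserved, and so is the strict privacy inequality, by continuity.

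#### 2) Decoding after $k$ steps

**Lemma 2.** If the law of $Y$ is pure and its patterns form a code, then the first item of Proposition 1 holds.

*Proof.* Let $b$ be the pattern of $Y$, and let $m_j$ be the number of steps in register $j$. The observed pattern is $b+m$. By the definition of a code, it determines $b$, hence $m$ and the signature of $Y$.

The *tokens* of register $j$ are the vectors $a$ of its $m_j$ steps, together with $a_j$ if $j$ is idle in $b$. Their number $k_j\le d$ is known. The observed positions and last coordinate are
$$x'_{j,i,e}=c_{j,i,e}+\sum_{\text{tokens }a\text{ of }j}a_i^e,\qquad s'=s^\circ+\theta+\sum_{\text{all tokens }a}\varphi(a).\tag{6}$$

We recover the words $w_1,w_2,\dots$ of $Y$ in this order. When we reach $w_l$, each of its entries $c_{j,i,e}$ with $e>k_j$ can already be computed. Indeed, $c_{j,i,1},\dots,c_{j,i,k_j}$ belong to earlier words. By (6), they give the first $k_j$ power sums of the $i$th coordinates of the tokens of $j$. These determine the multiset of those coordinates, hence its $e$th power sum, hence $c_{j,i,e}$.

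The entries of $w_l$ that come from register $j$ and remain unknown are therefore among the following.

- If $j$ is spent, they are those with $1\le e\le m_j$.
- If $j$ is idle, they are those with $2\le e\le m_j+1$, because $c_j\in\mathcal V_0$.
- If $j$ is charged and $m_j\ge1$, they are $u_{j,l}$ and those with $2\le e\le m_j$.
- If $j$ is charged and $m_j=0$, there are none, because the register is unchanged.

In each case there are at most $m_j$. So $w_l$ has at most $k$ unknown entries, at known locations, and $Aw_l$ determines them.

Once all the words are known, (6) gives the multiset of $i$th token coordinates for every $j$ and $i$. Since $\varphi$ is a sum over coordinates, this gives $\sum\varphi(a)$. The signature contains $s^\circ$, so $\theta$ is determined. ∎

#### 3) Two estimates for $d$ steps

We split $\sigma^d$ into $D^d$, in which the $d$ steps hit distinct charged registers, and the remainder. The first part can produce any prescribed admissible bias. The remainder produces very little.

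**Lemma 3.** Let $h+d\le p$. Let $E$ be admissible and supported at height $h$, with $\Pi E=E$. Then there is an admissible $G\ge0$ at height $h+d$ such that
$$\Pi D^dG=E,\qquad\|G\|^2\le4p(2/r)^d\|E\|^2.$$

*Proof.* We take adjoints in the space of admissible functions. By Lemma 1, $D_j^*$ sends a function on a pattern $b$ with $j$ idle to the same function on $b-1_j$, constant in $u_j$. It vanishes on the other patterns. Hence $D_iD_j^*=D_j^*D_i$ for $i\ne j$.

A pattern of height at most $p$ has at least $r-p$ idle registers and at most $p$ charged ones. For $g$ supported on such patterns,
$$\|D^*g\|^2-\|Dg\|^2=\sum_j\big(\|D_j^*g\|^2-\|D_jg\|^2\big)\ge(r-2p)\|g\|^2\ge\frac r2\|g\|^2.$$
Thus $\|(D^*)^dg\|^2\ge(r/2)^d\|g\|^2$ at height $h$. It follows that $D^dG_0=E$ has a solution at height $h+d$ with $\|G_0\|^2\le(2/r)^d\|E\|^2$.

Set $G\triangleq G_0+\max_{s^\circ}|G_0|$, where the maximum is taken with the other cell coordinates fixed. The added term does not depend on $s$, so $\Pi D^d$ annihilates it. Its norm is at most $\sqrt p\,\|G_0\|$, and $(1+\sqrt p)^2\le4p$. ∎

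**Lemma 4.** Let $f$ be pure and supported at heights at most $p$. If $J$ is a set of charged registers of $b$, then
$$\|D_Jf_b\|^2\le N^{-\min\{|J|,k\}}\|f_b\|^2.\tag{7}$$
Moreover,
$$\|\Pi(\sigma^d-D^d)f\|\le r^{-5d}N^{-k/2}\|f\|.\tag{8}$$

*Proof.* Fix all cell coordinates except $(u_j)_{j\in J}$. The corresponding columns of $A$ have rank $\min\{|J|,k\}$, and the $n+k$ words use disjoint label coordinates. So a given signature occurs for at most a fraction $N^{-\min\{|J|,k\}}$ of the labels. Lemma 1 and the Cauchy–Schwarz inequality give (7).

Expand $\sigma^d$ into $r^d$ products $\sigma_{j_1}\cdots\sigma_{j_d}$. For a given product and pattern $b$, let $J$ be the set of charged registers among $j_1,\dots,j_d$, and let $\nu\triangleq|J|$. The terms with $\nu=d$ make up $D^d$.

If $\nu\le k$, reorder the factors so that $D_J$ acts first. The other $d-\nu$ factors then act on uncharged registers. By (7) and Lemma 1, the projected term has norm at most $N^{-\nu/2}\eta^{d-\nu}\|f_b\|$. We have
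$$N^{(k-\nu)/2}\eta^{d-\nu}=d^{n(d-\nu)}q^{(k(k-\nu)-n)/2}\le p^{2d^3}q^{-d^2/2}\le r^{-3d^2}\le r^{-6d}.$$
A fixed product sends distinct patterns to distinct patterns, so its total contribution has norm at most $r^{-6d}N^{-k/2}\|f\|$. Summing over the products gives (8). ∎

#### 4) Canceling a bias within a code

The function $G$ of Lemma 3 need not be pure or supported on a code. We enforce both properties by sampling, while leaving room for later corrections.

The *ancestors* of a pattern $b$ are the patterns $b-1_J$, where $J$ is a set of $d$ idle registers. There are at most $r^d$ of them, and they have height $|b|+d$. We will use the following observation:
$$\text{if $b-1_J$ is close to $b'$, then $J$ contains a register that is charged in $b'$.}\tag{9}$$
Indeed, suppose that $b-1_J+m=b'+m'$. Since $|J|>k$, some $j\in J$ has $m_j=0$. Then $b'_j+m'_j=-1$, which forces $b'_j=-1$.

Let $\gamma\triangleq p^{-2d-5}$. A set of patterns of a common height $h'$ is *thin* if, for every $b$ with $h'\le|b|+d\le p$, at most $3\gamma r^d$ ancestors of $b$ are close to a member of the set. By (9), the set consisting of the zero pattern is thin.

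**Lemma 5.** Let $h$ and $E$ be as in Lemma 3. Let $\mathcal P$ be a code that is a union of at most $p^2$ thin sets, each of height at most $h+d$. Then there is a thin set $\mathcal C$ of height $h+d$, disjoint from $\mathcal P$, such that $\mathcal P\cup\mathcal C$ is a code, and there is a pure $f\ge0$ supported on $\mathcal C$ such that
$$\|E-\Pi D^df\|\le\tfrac12\|E\|,\qquad\|f\|\le\tfrac12N^{k/2}\|E\|.$$

*Proof.* See Appendix A. ∎

#### 5) Proof of Proposition 1

We construct nonnegative measures $f^{(h)}$, where $f^{(h)}$ is supported at height $h$. Let $f^{(0)}$ be the uniform probability law on the points of $\Gamma_0$ that have a fixed most frequent signature. Then $\|f^{(0)}\|_1=1$ and $\|f^{(0)}\|^2\le N^kp$. Set $f^{(h)}\triangleq0$ for $h<0$, for $0<h<d$, and for $h>p$.

For $h\ge0$, let $E^{(h)}$ be the component at height $h$ of
$$-\Pi(\sigma^d-D^d)\sum_{h'}f^{(h')}.$$
Each term of $\sigma^d-D^d$ changes the height by $d-2\nu$ for some $0\le\nu\le k$. Hence $E^{(h)}$ depends only on the measures $f^{(h')}$ with $h-d\le h'\le h+d-2$.

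We can therefore define $f^{(h+d)}$ successively for $h=0,1,\dots,p-d$. Apply Lemma 5 a total of $p$ times, first to $E^{(h)}$ and then to the successive remainders. Each time, $\mathcal P$ consists of the zero pattern and all the thin sets obtained so far. It is a union of at most $1+p(p-d+1)\le p^2$ thin sets, as required. Let $f^{(h+d)}$ be the sum of the $p$ resulting functions. Then
$$\|E^{(h)}-\Pi D^df^{(h+d)}\|\le2^{-p}\|E^{(h)}\|,\qquad\|f^{(h+d)}\|\le N^{k/2}\|E^{(h)}\|.\tag{10}$$

We claim that, for all $h\ge0$,
$$\|f^{(h)}\|\le\sqrt p\,N^{k/2}(2r)^{-h},\qquad\|E^{(h)}\|\le\sqrt p\,(2r)^{-h-d}.\tag{11}$$
The first bound holds for $h<d$. If it holds at all heights below $h+d$, then (8) gives
$$\|E^{(h)}\|\le r^{-5d}\sqrt p\sum_{h'\ge h-d}(2r)^{-h'}\le2\sqrt p\,r^{-5d}(2r)^{d-h}\le\sqrt p\,(2r)^{-h-d}.$$
The first bound at height $h+d$ then follows from (10), or is trivial if $h+d>p$. This proves (11) by induction.

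Let $f\triangleq\sum_hf^{(h)}$. This measure is nonnegative and pure, its patterns form a code, and $\|f\|_1\ge1$. Let $Y$ have law $f/\|f\|_1$. Lemma 2 gives the first item of the proposition.

The component of $\Pi\sigma^df$ at height $h$ is $\Pi D^df^{(h+d)}-E^{(h)}$. Therefore,
$$\|\Pi\sigma^df\|_1\overset{(a)}\le\sqrt p\,\Big(2^{-p}\sum_{h=0}^{p-d}(2r)^{-h/2-d}+\sum_{h>p-d}(2r)^{-h/2-d}\Big)\overset{(b)}\le2\sqrt p\;2^{-p}\le r^d2^{-p},$$
where

- (a) holds by (5), (10), and (11);
- (b) holds because $(2r)^{-h/2-d}\le2^{-h-d}$.

The law of $Y+X_1+\dots+X_d$ is $\mu\triangleq r^{-d}\sigma^df/\|f\|_1$, so $\|\Pi\mu\|_1\le2^{-p}$. The measure $\mu-\Pi\mu$ is invariant under translation by every $\iota(\theta)$. Two such translates of $\mu$ are thus at $\ell_1$ distance at most $2\cdot2^{-p}$. This proves the second item. ∎

## V. Converse proof of Theorem 1

Consider an $\alpha$-private scheme with share size $\lambda$. Let $Q\triangleq2^\lambda$, and identify the share alphabet with $\mathbb Z_Q$. By (3),
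$$\ell\le2\lambda,\qquad\lambda\ge1,\qquad\log\ell\le\lambda.\tag{12}$$
If $\tau+1<2Q$, then $\log\tau\le2\lambda$, and the lower bound follows. From now on, assume that $\tau+1\ge m\triangleq2Q$.

### A. A Fourier inequality

This step follows the method of [7]. Keep only the first $\tau+1$ servers. Let $W\triangleq(M_{m+1},\dots,M_{\tau+1})$, and let $B\in\{-1,1\}$ encode the first bit of $F$. For each possible value $w$ of $W$, define
$$g_w(x)\triangleq\mathbb E\big[B\,\mathbf 1\{M_{[m]}=x\}\,\big|\,W=w\big],\qquad x\in\mathbb Z_Q^m.$$
By (1), $W$ and any $m-1$ of the first $m$ shares determine $B$. Hence $\sum_x|g_w(x)|=1$, and $g_w$ never takes both signs on an axis-parallel line.

Let $\hat g_w(\omega)\triangleq\sum_xg_w(x)\exp(2\pi\mathrm i\langle\omega,x\rangle/Q)$, and let $\zeta(\omega)$ be the number of zero coordinates of $\omega$. For a set $L$, write $g_w(L)\triangleq\sum_{x\in L}g_w(x)$. Parseval's identity and the sign property give, for each $i$,
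$$\sum_{\omega:\,\omega_i=0}|\hat g_w(\omega)|^2=Q^{m-1}\sum_{\text{lines }L\text{ in direction }i}g_w(L)^2\ge Q^{m-1}\sum_xg_w(x)^2=\frac1Q\sum_\omega|\hat g_w(\omega)|^2.$$
Summing over $i$ gives $\sum\zeta|\hat g_w|^2\ge2\sum|\hat g_w|^2$. Since $\binom\zeta2\ge\zeta-1$, we obtain $\sum\binom\zeta2|\hat g_w|^2\ge\sum|\hat g_w|^2$. By Parseval's identity again,
$$\sum_{i<j}\ \sum_{\text{planes }L\text{ in directions }i,j}g_w(L)^2\ge Q^2\sum_xg_w(x)^2.\tag{13}$$

### B. Lower bound on the share size

Let $V_{ij}\triangleq(W,M_{[m]\setminus\{i,j\}})$, which consists of $\tau-1$ shares. Pinsker's inequality gives $I(B;V_{ij})\ge\frac12\mathbb E\big[\mathbb E[B|V_{ij}]^2\big]$. There are fewer than $2Q^2$ pairs $i<j$, so (2) yields
$$4Q^2\alpha\ell\ge\mathbb E_W\sum_{i<j}\ \sum_{\text{planes }L\text{ in directions }i,j}\frac{g_W(L)^2}{\Pr[M_{[m]}\in L\mid W]},\tag{14}$$
where planes of probability zero are omitted. The denominators are at most one, and $\sum_xg_w(x)^2\ge Q^{-m}$. Hence (13) and (14) give
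$$\alpha\ell\ge\tfrac14Q^{-2Q}.\tag{15}$$
By (12) and $\lambda\le Q/2$,
$$\kappa\le\log\ell+2Q\lambda+2\le4Q\lambda\le2Q^2.$$
Thus $\log\kappa\le3\lambda$, and $\ell+\log\kappa\le5\lambda$. ∎

## VI. Concluding remarks

For a fixed number of failures, exact recovery, and leakage $\alpha\le1/2$ at one server below the reconstruction threshold, we determined the optimal share size up to a constant factor at every file length. Beyond the length of the file, the cost is of order $\log\min\{T,\log(1/\alpha)\}$. The $\log T$ cost of perfect privacy therefore persists only when the leakage is as small as $2^{-T^{\Omega(1)}}$.

The result is asymptotic. Our constants are large, the law of $Y$ is not explicit, and we have not optimized the local randomness. Our bounds also do not match when $k$ grows. It remains open whether shares of $O(\ell+\log k+\log\log(1/\alpha))$ bits suffice for every threshold, with an absolute constant.

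## Appendix A: Proof of Lemma 5

If $E=0$, take $\mathcal C=\emptyset$ and $f=0$. Otherwise, normalize so that $\|E\|=1$.

### A. Preliminary bounds

A pattern $b$ of height at most $p$ is close to at most
$$\Delta\triangleq p^{3k}r^k$$
patterns $b'$ with $|b'|\le|b|$. To see this, write $b'-b$ as a sum of at most $2k$ signed unit vectors without cancellation. Each one outside the support of $b$ raises the height by one, and each one inside lowers it by at most one. So at most $k$ lie outside, and the number of choices is at most $(2r+1)^k(2p+1)^{2k}\le\Delta$.

Set $\delta\triangleq\gamma/\Delta$. Since $d\ge2$,
$$\delta r^d=p^{5d-2}\ge p^{2d+4}.\tag{16}$$

For admissible $g$ at height $h+d$, we have $(D^dg)_b=d!\sum_JD_Jg_{b-1_J}$, where the sum runs over the ancestors of $b$. Suppose that the support of $g$ contains at most $K$ ancestors of each pattern of height $h$. Then the Cauchy–Schwarz inequality gives
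$$\|D^dg\|^2\le K\sum_{b'}\|D^dg_{b'}\|^2.\tag{17}$$

Let $\beta\triangleq(d!)^2\binom pd$. For a single pattern $b'$, different sets $J$ lead to different patterns. Hence, using (7) for the second bound,
$$\|D^dg_{b'}\|^2\le\beta\|g_{b'}\|^2,\qquad\text{and}\qquad\|D^dg_{b'}\|^2\le\beta N^{-k}\|g_{b'}\|^2\ \text{ if $g$ is pure.}\tag{18}$$

Let $G$ be given by Lemma 3. Since $2d\le p$,
$$\beta\|G\|^2\le4p(2dp)^dr^{-d}\le p^{2d+2}r^{-d}.\tag{19}$$

### B. Avoiding the earlier patterns

Let $\mathcal B$ be the set of patterns of height $h+d$ that are close to a member of $\mathcal P$. By thinness, $\mathcal B$ contains at most $3p^2\gamma r^d$ ancestors of each pattern of height $h$. Let $G'$ equal $G$ outside $\mathcal B$ and zero on $\mathcal B$. By (17)–(19),
$$\|D^d(G-G')\|^2\le3p^2\gamma\,p^{2d+2}=3/p.\tag{20}$$

### C. Sampling

Form a random set $\mathcal C_0$ by including each pattern of height $h+d$ independently with probability $\delta$. Independently, give each such pattern a signature, uniform among the $N^kp$ possible values.

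For $b'\in\mathcal C_0$, let $g_{b'}$ equal $(N^kp/\delta)G'_{b'}$ on the cells with the chosen signature, and zero elsewhere. For $b'\notin\mathcal C_0$, let $g_{b'}\triangleq0$. Then $g$ is pure and nonnegative, its components are independent, and
$$\mathbb E[g]=G',\qquad\mathbb E\|g_{b'}\|^2=(N^kp/\delta)\|G'_{b'}\|^2.$$
By (16), (18), and (19),
$$\sum_{b'}\mathbb E\|D^dg_{b'}\|^2\le\frac{p^{2d+3}}{\delta r^d}\le\frac1p,\qquad\mathbb E\|g\|^2\le\frac{N^k}p.\tag{21}$$
Independence then gives
$$\mathbb E\|D^d(g-G')\|^2\le1/p.\tag{22}$$

Let $\mathcal A$ be the event that $\mathcal C_0$ is thin and contains at most $3\delta r^d$ ancestors of each pattern of height $h$. We use the following Chernoff bound: a sum of independent variables in $[0,w]$ with mean at most $\mu$ exceeds $3\mu$ with probability at most $\exp(-\mu/w)$.

- For thinness, fix $b$ with $h\le|b|\le p-d$. Sum, over $b'\in\mathcal C_0$, the number of ancestors of $b$ that are close to $b'$. By (9), each summand is at most $w=pr^{d-1}$. The ancestors have height between $h+d$ and $p$, so the mean is at most $\mu=\delta r^d\Delta=\gamma r^d$. Here $\mu/w=p^{8d-6}\ge p^8$.
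- For the number of sampled ancestors of a pattern, take $w=1$ and $\mu=\delta r^d\ge p^8$.

There are at most $(2r+1)^p\le\exp(p^3)$ patterns of height at most $p$. Therefore $\Pr[\mathcal A^c]\le2\exp(p^3-p^8)<1/2$.

### D. Removing close pairs

Let $\mathcal C$ consist of the members of $\mathcal C_0\setminus\mathcal B$ that are close to no other member of $\mathcal C_0$. Let $f$ be the restriction of $g$ to $\mathcal C$. Then $\mathcal C$ is disjoint from $\mathcal P$, and $\mathcal P\cup\mathcal C$ is a code. On $\mathcal A$, the set $\mathcal C$ is thin.

For fixed $b'$, the event that a different member of $\mathcal C_0$ is close to $b'$ has probability at most $\delta\Delta=\gamma$, and is independent of $g_{b'}$. By (17) and (21),
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|D^d(g-f)\|^2\big]\le3\delta r^d\cdot\gamma\cdot\frac{p^{2d+3}}{\delta r^d}=\frac3{p^2}\le\frac1p.\tag{23}$$
Since
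$$E-\Pi D^df=\Pi D^d\big[(G-G')+(G'-g)+(g-f)\big],$$
the bounds (20), (22), and (23) give $\mathbb E[\mathbf 1_{\mathcal A}\|E-\Pi D^df\|^2]\le15/p$.

By Markov's inequality, the probability that $\mathcal A$ holds and $\|E-\Pi D^df\|>1/2$ is at most $60/p$. By (21), the probability that $\|f\|>N^{k/2}/2$ is at most $4/p$. Since $p\ge128$, we have $\Pr[\mathcal A^c]+64/p<1$. Some outcome therefore has all the required properties. ∎

## Appendix B: Proof of Theorem 2

### A. Flat schemes

We use the notation of Section V. If $\tau+1<2Q$, then $\log\tau\le2\lambda$ and we are done.

Otherwise, (13) and (14) apply. Given $W=w$, all possible values of $M_{[m]}$ have a common probability $\pi_w$. Hence $\sum_xg_w(x)^2=\pi_w$, and every plane has probability at most $Q^2\pi_w$. It follows that $4Q^2\alpha\ell\ge1$. By (12), $\kappa\le\log\ell+2\lambda+2\le5\lambda$. ∎

### B. Dependence on the number of failures

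We adapt the collision argument of Kilian and Nisan. Let $W$ consist of $\tau-2$ shares, and let $t$ range over the other $k+2$ servers.

The bits of $F$ are independent, so their mutual informations with $(W,M_t)$ sum to at most $I(F;W,M_t)\le\ell/2$. Hence there is a bit $B$ of $F$ for which the average over $t$ of $H(B|W,M_t)$ is at least $1/2$. Define
$$\epsilon_t(w)\triangleq\sum_x\min_{y\in\{0,1\}}\Pr[M_t=x,B=y\mid W=w].$$
The binary entropy of $\epsilon$ is at most $2\sqrt\epsilon$. By concavity, the average of $\epsilon_t(W)$ over $t$ and $W$ is thus at least $1/16$.

Draw two copies of the file and the shares, conditionally independent given $W$. If their bits $B,B'$ differ, then (1) implies that the copies agree on at most one of the $k+2$ remaining shares. Therefore,
$$\frac12\ge\Pr[B\ne B']\ge\sum_t\Pr[M_t=M'_t,\ B\ne B']\ge\sum_t\frac{2\,\mathbb E[\epsilon_t(W)^2]}Q\ge\frac{k+2}{128\,Q},$$
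where the last two steps use the Cauchy–Schwarz inequality. This gives $Q\ge(k+2)/64$. ∎
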